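# Memory-Optimal Online Non-stochastic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllers for Non-stochastic Control (NSC) compete with linear state feedback by learning a disturbance-action policy whose length grows with the horizon. We determine how much *any* controller must remember for this task. Suppose the policy regret must stay below an $\epsilon$ fraction of the environment's difficulty, measured by the sum of the witnessed gradient norms. We show that the number of bits required is, up to lower-order terms, the metric entropy of an explicit set, whatever the horizon. This number is $\Theta(\log^2(1/\epsilon))$, although the best feedback gain can be described with $\mathcal O(\log(1/\epsilon))$ bits. For fully actuated systems of dimension $d\ge3$ and a benchmark with stability margin $\delta$, it equals
$$(1+o(1))\Big(d^2+\frac d2\Big)\frac{\log_2^2(1/\epsilon)}{2\log_2\frac1{1-\delta}} .$$
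We also find the leading constant for a scalar system, where the dependence on $1/\delta$ is only logarithmic. Finally, we show that every continuous deterministic controller of fixed order can be forced to incur linear regret.

**Keywords:** Non-stochastic control; Space complexity; Metric entropy; Online learning.

## 1. Introduction

This paper studies the storage needed for online non-stochastic control, where a learner steers a known linear system under adversarial disturbances and costs. A feedback gain can run indefinitely on a fixed device. Existing controllers that compete with the best gain in hindsight need more storage as the horizon grows. We identify exactly how much storage is unavoidable.

### 1.1 Background & Motivation

At each step $t$, the controller sees the state $x_t\in\mathbb R^{d_x}$, chooses an action $u_t\in\mathbb R^{d_u}$, and pays a convex cost $c_t(x_t,u_t)$. The state then moves according to
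$$x_{t+1}=Ax_t+Bu_t+w_t. \tag{1}$$
The cost and the disturbance $w_t$ are revealed after the action. We compare the controller with a class $\mathcal K$ of linear policies $u=Kx$ through the policy regret
$$\mathcal R_T\doteq\sum_{t=1}^Tc_t(x_t,u_t)-\min_{K\in\mathcal K}\sum_{t=1}^Tc_t\big(x_t(K),u_t(K)\big), \tag{2}$$
where $x_t(K),u_t(K)$ is the trajectory of $K$ under the realized disturbances.

Since the cost is not convex in $K$, the standard approach (Agarwal et al., 2019) learns a Disturbance Action Controller (DAC), $u_t=\sum_{j=1}^pM^{[j]}w_{t-j}$. Mhaisen and Iosifidis (2023) showed that the regret against the best DAC policy can scale with the witnessed gradients instead of the horizon. Against linear policies, however, the horizon returns. Truncation adds a term linear in $T$, which they control by taking $p\propto\log T$. They describe this choice as necessary and leave a direct analysis against the linear class to future work.

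Their approximation lemma shows only that $p\propto\log T$ suffices. The benchmark has just $d_ud_x$ parameters and no internal state, so a different design might need much less. This raises the question: *how many bits must a controller store to compete with linear policies, and can this number, like the regret, depend on the difficulty of the environment instead of the horizon?*

### 1.2 Methodology and Contributions

Consider a controller that follows the average trajectory of a *mixture* of linear policies. It needs to know the mixture's DAC parameters. It also needs the part of its future actions that is due to past disturbances, which we call the *backlog*. Let $H(\epsilon)$ be the number of bits needed to describe such a pair to accuracy $\epsilon$. We prove that no-regret control needs essentially this many bits and no more.

- **Upper bound (Theorem 1).** Our controller `Backlog-C` competes directly with the linear class. If the witnessed gradient norms sum to at most $L$, it has regret $\mathcal O(\sqrt L\log^{3/2}L)$ and stores $\mathcal O(\log^2L)$ bits, for every $T$.
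- **Characterization (Theorem 2).** The least storage that gives regret $\epsilon L$ is $H(\epsilon)\pm\mathcal O(\log\frac1\epsilon\log\log\frac1\epsilon)$. The lower bound covers randomized, nonlinear and time-varying controllers.
- **Evaluation (Theorem 3).** We show that $H(\epsilon)=\Theta(\log^2\frac1\epsilon)$, and compute the leading constant for fully actuated systems with $d\ge3$ and for a scalar system.
- **Real registers (Theorem 4).** A continuous deterministic controller needs $\Omega(\log T)$ real registers to achieve regret $T^{1-\Omega(1)}$.

The lower bound uses the one-step delay in (1). The adversary knows $x_t$ when it chooses $c_t$, so it can use linear costs to penalize every deviation from a hidden mixture. Under linear costs, some single policy is at least as good as that mixture. Low regret therefore forces the controller to imitate the mixture. One complication is that the controller can store data in the digits of the plant state, and we prevent this with a small random disturbance.

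For the upper bound, the obstacle is that gradients depend on the disturbance history, which is more expensive to store than the backlog. We use the backlog for acting, and keep only a coarse random sketch of the history for learning.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the spectral norm, and $|\cdot|_\infty$ for the largest absolute entry of an array. Finite sequences are padded with zeros when needed. Standard basis vectors are denoted $e_a$, and $\log$ has base 2.

Unless they are called absolute, the positive constants $C,c$ and those hidden in $\mathcal O(\cdot)$ depend on $(A,B,\delta,\mathcal K)$, and they may change between lines. The accuracies $\epsilon$ and $h$ are assumed small enough in terms of these data. Throughout,
$$\rho\doteq1-\delta\in(0,1),\qquad\gamma\doteq\log(1/\rho),\qquad\Lambda\doteq\log(1/\epsilon).$$

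## 2. Related Work

Agarwal et al. (2019) obtained $\tilde{\mathcal O}(\sqrt T)$ regret against linear policies with $\mathcal O(\delta^{-1}\log T)$ DAC matrices. Later work removed the truncation (Kumar et al., 2023) and added adaptivity and predictions (Mhaisen and Iosifidis, 2023, 2024). Xu (2026) improved the regret against linear policies by tracking averages of counterfactual trajectories, and our mixtures are averages of this kind. Brahmbhatt et al. (2025) reduced the number of learned parameters to $\operatorname{polylog}(T/\delta)$ for closed loops with real spectrum. These works give upper bounds on storage, and we know of no earlier lower bound for this problem. In nearby settings, Ran-Milo et al. (2026) study memory-efficient prediction of linear systems, and Han et al. (2026) prove an $\Omega(\log T)$ communication bound for stochastic LQR with unknown dynamics.

Memory bounds for prediction with experts were initiated by Srinivas et al. (2022) and developed by Peng and Zhang (2023) and Peng and Rubinstein (2023). The closest idea to our lower bound is the counting argument of Peng and Zhang, which needs an adversary that sees the learner's current mixed strategy. Those results do not transfer directly. In control, the losses of different policies cannot be set independently, and the plant provides the learner with an extra real-valued register.

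Several of our tools have precedents. Squared-logarithmic entropy is classical for exponentially decaying impulse responses (Zames and Owen, 1993) and for analytic functions (Widom, 1972). Mullis and Roberts (1976) related the word length of a fixed filter to its Hankel singular values. Golovin et al. (2013) used randomized rounding to store online gradient iterates. Discarding a sketch after it has influenced the output is a standard protection against adaptive inputs (Ben-Eliezer et al., 2020). The use of the Borsuk–Ulam theorem against continuous encoders follows DeVore et al. (1989).

## 3. Preliminaries

**System and benchmark.** We assume $\|A\|_{\rm op}\le\rho$ and that $B$ has full column rank, with pseudoinverse $B^+$. We take $x_1=0$, $\|w_t\|\le1$, and $w_t=0$ for $t\le0$. The benchmark $\mathcal K$ is any nonempty compact subset of
$$\mathcal K_\delta\doteq\{K:\|A+BK\|_{\rm op}\le\rho\}.$$
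Every such gain satisfies $\|K\|_{\rm op}\le\kappa\doteq2\|B^+\|_{\rm op}$.

**Costs and adversary.** Each $c_t$ is convex and 1-Lipschitz. The adversary chooses $(c_t,w_t)$ knowing $u_1,\dots,u_{t-1}$. It sees neither the controller's memory nor its random coins. Let $\theta_t$ be the minimum-norm subgradient of $c_t$ at $z_t\doteq(x_t,u_t)$. The *difficulty* of a run is $\sum_t\|\theta_t\|\le T$. Here gradients are taken with respect to the state and action, whereas Mhaisen and Iosifidis (2023) take them with respect to the policy parameters.

**Controllers.** An *$S$-bit controller* has a memory $s_t$ that takes at most $2^S$ values, and it runs
$$u_t=\mathrm{act}_t(s_t,x_t,\omega_t),\qquad s_{t+1}=\mathrm{upd}_t(s_t,x_t,c_t,w_t,\omega_t). \tag{3}$$
The $\omega_t$ are independent coins, and the maps are arbitrary measurable functions. Thus the clock, the exact current state and all computation within a step are free.

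We write $S^\star(L,\epsilon)$ for the least $S$ such that some $S$-bit controller has $\mathbb E\mathcal R_T\le\epsilon L$, for every $T$ and every adversary whose runs have difficulty at most $L$.

**Mixtures and backlogs.** The policy $K$ is the infinite DAC policy with $M^{[j]}(K)=K(A+BK)^{j-1}$, $j\ge1$. Let $\mathcal C$ be the set of mixtures $M=\int M(K)\,d\mu(K)$, where $\mu$ is a probability measure on $\mathcal K$. Each mixture satisfies
$$\|M^{[j]}\|_{\rm op}\le\kappa\rho^{j-1}. \tag{4}$$
By linearity, its trajectory $z_t(M)=(x_t(M),u_t(M))$ is the $\mu$-average of the trajectories $z_t(K)$.

For a history $v=(v_1,v_2,\dots)$, define the backlog $\Gamma_Mv$ by
$$(\Gamma_Mv)^{[i]}\doteq\sum_{j\ge1}M^{[i+j-1]}v_j,\qquad i\ge1.$$
If $v_j=w_{t-j}$, this is the part of $u_{t+i-1}(M)$ caused by the disturbances before step $t$. Let
$$\mathcal Z\doteq\{(M,\Gamma_Mv):M\in\mathcal C,\ \|v_j\|\le1\text{ for all }j\}.$$
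We define $H(\epsilon)$ as the logarithm of the least number of $|\cdot|_\infty$-balls of radius $\epsilon$ that cover $\mathcal Z$. This quantity changes slowly with the radius.

**Lemma 1.** *For $\zeta\le1/2$ and $r\ge2$, we have $H(r\zeta)\le H(\zeta)\le H(r\zeta)+C\log(1/\zeta)\log r$.*

*Proof.* The first inequality is immediate. By (4), only $C\log(1/\zeta)$ coordinates can exceed $\zeta$ in absolute value on $\mathcal Z$. Split each ball of radius $r\zeta$ into $\lceil r\rceil$ parts along each of these coordinates, and set the other coordinates of the centers to zero. ∎

## 4. `Backlog-C`

Fix a grid width $h$ and let $m\doteq\lceil\log(1/h)/\gamma\rceil$, so that $\rho^m\le h$. Let $\mathcal C_m$ be the compact convex set obtained by keeping the first $m$ blocks of each mixture. We write $[\cdot]_h$ for entrywise rounding to the nearest multiple of $h$. We write $Q_h$ for independent, unbiased random rounding of each entry to one of its two neighboring multiples of $h$.

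Unrolling (1) gives $z_t(M)=z_t(0)+\sum_{j\ge1}\Psi_j(M)w_{t-j}$, where
$$\Psi_j(M)\doteq\begin{pmatrix}\sum_{i=1}^{j-1}A^{j-1-i}BM^{[i]}\\ M^{[j]}\end{pmatrix}.$$
Let $\hat z_t(M)$ be the same expression with the sum restricted to $j\le m$. It is affine in $M$ and depends only on the first $m$ blocks.

Time is divided into epochs $I_k=\{(k-1)m+1,\dots,km\}$. The gradient of $\sum_{t\in I_k}\langle\theta_t,\hat z_t(M)\rangle$ with respect to $M$ is
$$G_k\doteq\sum_{j=1}^m\Psi_j^*\Big(\sum_{t\in I_k}\theta_tw_{t-j}^\top\Big), \tag{5}$$
where $\Psi_j^*$ is the adjoint of $\Psi_j$. This formula involves only disturbances from $I_{k-1}\cup I_k$.

The controller uses a parameter $M_t=\bar M_k$ throughout epoch $k$. It also keeps a backlog $y_t=(y_t^{[1]},\dots,y_t^{[m]})$, with $y_t^{[m+1]}\doteq0$.

> **Algorithm 1: `Backlog-C`**
>
> **Initialize** $y_1=0$, and let $\bar M_1$ be a grid point within $|\cdot|_\infty$-distance $h$ of $\mathcal C_m$.
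>
> **At each step $t\in I_k$:**
> 1. Play $u_t=y_t^{[1]}$. Observe $\theta_t$ and $w_t$.
> 2. Set $y_{t+1}^{[i]}=y_t^{[i+1]}+[\bar M_k^{[i]}w_t]_h$ for $i\le m$.
> 3. Add $Q_1(\theta_t)$ and $Q_1(w_t)$ to sketch $k$. Add an independent rounding $Q_1(w_t)$ to sketch $k+1$.
>
> **At the end of epoch $k$:**
>
> 4. Compute $\tilde G_k$ from (5), using the rounded vectors in sketch $k$.
> 5. If all rounded gradients in sketch $k$ are zero, set $\bar M_{k+1}=\bar M_k$. Otherwise set $\bar M_{k+1}=Q_h(N_k)$, where $N_k$ is the Euclidean projection of $\bar M_k-h\tilde G_k$ onto $\mathcal C_m$.
> 6. Delete sketch $k$.

**Theorem 1.** *`Backlog-C` can be implemented with $H(h)+\mathcal O(m\log m)$ bits. For every $T$ and every adversary,*
$$\mathbb E\mathcal R_T\le C\Big(\frac1h+hm^3\,\mathbb E\sum_{t=1}^T\|\theta_t\|\Big).$$

**Discussion.** The bound holds directly against $\mathcal K$ and has no term proportional to $T$. This is because truncation and rounding are charged only in proportion to the witnessed gradients. Given a difficulty budget $L$, the choice $h=(L\log^3L)^{-1/2}$ yields regret $\mathcal O(\sqrt L\log^{3/2}L)$.

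**Proof layout.** We first show that the stored pair $(M_t,y_t)$ stays close to $\mathcal Z$, and that the actual trajectory stays close to that of the current parameter. The first fact bounds the storage. The second reduces the regret to that of stochastic gradient descent.

Let $\chi_k$ indicate that sketch $k$ contains a nonzero rounded gradient, and let $\ell_k\doteq\sum_{t\in I_k}\|\theta_t\|\le m$. The coefficients in $\Psi_j$ decay geometrically, so any matrices $Y_j$ satisfy $|\sum_j\Psi_j^*(Y_j)|_\infty\le C\max_j|Y_j|_\infty$. All sketch entries lie in $\{0,\pm1\}$, and the parameter has $\mathcal O(m)$ entries. Hence
$$\|G_k\|\le C\sqrt m\,\ell_k,\qquad\|\tilde G_k\|\le Cm^{3/2}\chi_k. \tag{6}$$

**Lemma 2.** *On every run and at every step:*

*(i) $(M_t,y_t)$ is within $|\cdot|_\infty$-distance $Chm^{5/2}$ of $\mathcal Z$;*

*(ii) $\|z_t(M)-\hat z_t(M)\|\le Chm$ for all $M\in\mathcal C$;*

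*(iii) $\|z_t-\hat z_t(M_t)\|\le Chm^{5/2}$.*

*Proof.* Each $\bar M_k$ is within Euclidean distance $Ch\sqrt m$ of $\mathcal C_m$. Since projection is nonexpansive, (6) gives
$$\|\bar M_{k+1}-\bar M_k\|\le Chm^{3/2}.$$

Fix $t$, and choose $M^\circ\in\mathcal C$ whose first $m$ blocks are entrywise within $h$ of $M_t$. Every parameter used during steps $t-2m,\dots,t$ is then entrywise within $Chm^{3/2}$ of these blocks. Unrolling line 2 gives
$$y_\tau^{[i]}=\sum_{j=1}^{m-i+1}\big[M_{\tau-j}^{[i+j-1]}w_{\tau-j}\big]_h .$$
We compare this sum term by term with the backlog of $M^\circ$, and bound the blocks beyond $m$ by (4). This gives
$$\big|y_\tau-\Gamma_{M^\circ}(w_{\tau-1},w_{\tau-2},\dots)\big|_\infty\le Chm^{5/2},\qquad t-m\le\tau\le t. \tag{7}$$
Taking $\tau=t$ proves (i).

For $M\in\mathcal C$, (4) implies $\|\Psi_j(M)\|_{\rm op}\le Cj\rho^j$. Summing over $j>m$ proves (ii).

The first block of (7) gives $\|u_\tau-u_\tau(M^\circ)\|\le Chm^{5/2}$ for $t-m\le\tau\le t$. At earlier steps both actions are bounded by $C$, so their effect on $x_t$ is at most $C\rho^m$. Therefore $\|z_t-z_t(M^\circ)\|\le Chm^{5/2}$. Combining this with (ii) and with $\|\hat z_t(M^\circ)-\hat z_t(M_t)\|\le Chm$ proves (iii). ∎

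**Proof of Theorem 1.** *Storage.* The pair $(M_t,y_t)$ lies on a grid of width $h$ in dimension $\mathcal O(m)$. By Lemma 2(i), it is within $Chm^{5/2}$ of one of $2^{H(h)}$ fixed centers. It therefore belongs to a fixed set of size at most $2^{H(h)}(Cm^{5/2})^{\mathcal O(m)}$, and we store its index in that set. The two active sketches take $\mathcal O(m)$ further bits.

*Regret.* Pad the last epoch with zero costs. Convexity gives $c_t(z_t)-c_t(z_t(K))\le\langle\theta_t,z_t-z_t(K)\rangle$, so Lemma 2 yields
$$\mathcal R_T\le\max_{M\in\mathcal C_m}\sum_k\langle G_k,\bar M_k-M\rangle+Chm^{5/2}\sum_k\ell_k. \tag{8}$$

Let $\mathcal F_k$ be generated by the adversary's randomness and the coins of all sketches and parameter updates with index below $k$. Sketch $k$ affects no action until epoch $k$ has ended. Thus the whole run up to that time is $\mathcal F_k$-measurable, while the coins of sketch $k$ are independent of $\mathcal F_k$. It follows that
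$$\mathbb E[\tilde G_k\mid\mathcal F_k]=G_k,\qquad\mathbb E[\chi_k\mid\mathcal F_k]\le C\ell_k.$$

Let $\xi_k\doteq\chi_k(\bar M_{k+1}-N_k)$ be the rounding error. It has mean zero given $\mathcal F_k$ and sketch $k$, and $\|\xi_k\|^2\le Cmh^2\chi_k$. For every $M\in\mathcal C_m$,
$$\|\bar M_{k+1}-M\|^2\le\|\bar M_k-h\tilde G_k-M\|^2+2\langle\xi_k,N_k-M\rangle+\|\xi_k\|^2 .$$
This holds also when $\chi_k=0$, since then $\tilde G_k=\xi_k=0$. Put $\Delta_k\doteq G_k-\tilde G_k+\xi_k/h$. Expanding the square, telescoping and using (6), we get
$$\sum_k\langle G_k,\bar M_k-M\rangle\le\frac Ch+Chm^3\sum_k\chi_k+\sum_k\Big(\langle G_k-\tilde G_k,\bar M_k\rangle+\frac{\langle\xi_k,N_k\rangle}h\Big)+C\Big\|\sum_k\Delta_k\Big\|.$$

The right side does not depend on $M$, and its third term has mean zero. The $\Delta_k$ are martingale differences with $\mathbb E\|\Delta_k\|^2\le Cm^3\mathbb E\ell_k$. Writing $\bar L=\mathbb E\sum_k\ell_k$ and substituting in (8),
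$$\mathbb E\mathcal R_T\le C\big(h^{-1}+hm^3\bar L+\sqrt{m^3\bar L}\big).$$
The last term is at most the average of the first two. ∎

## 5. Optimality of `Backlog-C`

**Theorem 2.** *For all $L\ge\epsilon^{-2}\Lambda^5$,*
$$|S^\star(L,\epsilon)-H(\epsilon)|\le C\Lambda\log\Lambda.$$
*The lower bound uses only linear costs and holds even if $T$ is known.*

**Discussion.** The benchmark contains only single gains, but the storage is determined by their convex hull. Hence no change of algorithm can remove the storage cost of convexifying the policy class. Conversely, learning takes essentially no more storage than holding and executing an arbitrary mixture. For deterministic controllers, the lower bound is attained by a sequence fixed in advance.

**Proof layout.** We construct an adversary under which the controller must display a hidden point of $\mathcal Z$ through its actions. We then count the points it can display. We keep the constants explicit for later use.

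**Lemma 3.** *Let $\zeta\in(0,1)$, $m=\lceil\log(1/\zeta)/\gamma\rceil$ and $n=(d_x+2)m+1$. Let $\mathcal P\subset\mathcal Z$ be a finite set whose pairwise $|\cdot|_\infty$-distances exceed $10\kappa\zeta/\delta$. If*
$$S\le\log|\mathcal P|-d_xn-d_x\log\frac2{\delta\zeta}-1,$$
*then there is an adversary against which every $S$-bit controller has*
$$\mathbb E\mathcal R_T\ge\frac\zeta{2\sqrt{d_x}}\Big\lfloor\frac Tn\Big\rfloor.$$

*Proof.* The adversary draws $Z=(M,\Gamma_Mv)$ uniformly from $\mathcal P$, with one history $v$ fixed for each point. Let $(\bar x_t,\bar u_t)$ be the trajectory of $M$ under the realized disturbances.

*Costs.* Let $b_t\in\{\pm1\}^{d_x}$ be the sign vector of $x_t-\bar x_t$, and set $c_t(x,u)=\langle b_t,x\rangle/\sqrt{d_x}$. This choice is admissible because $x_t$ is determined by earlier actions and disturbances. The costs are linear, so the total cost of $M$ is an average of the total costs of policies in $\mathcal K$. Hence, on every run,
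$$\mathcal R_T\ge\frac1{\sqrt{d_x}}\sum_{t=1}^T\|x_t-\bar x_t\|. \tag{9}$$

*Disturbances.* Time is split into cycles of $n$ steps. Write one cycle as $t_0-m,\dots,t_1$, where $t_1=t_0+(d_x+1)m$. Within it, the adversary plays:

- $w_{t_0-j}=v_j$ for $2\le j\le m$;
- $w_{t_0-1}=(1-\zeta)v_1+\nu$, where $\nu$ is drawn afresh and uniformly from the ball of radius $\zeta$;
- $w_{t_0+am-1}=e_a$ for $a=1,\dots,d_x$;
- zero at all other steps.

By (4), all disturbances with lag above $m$ together contribute at most $\kappa\zeta/\delta$ to an action of $M$. Thus, for $1\le i\le m$,
$$\|\bar u_{t_0+i-1}-(\Gamma_Mv)^{[i]}\|\le\frac{4\kappa\zeta}\delta,\qquad\|\bar u_{t_0+am+i-1}-M^{[i]}e_a\|\le\frac{\kappa\zeta}\delta. \tag{10}$$

*Decoding.* Call the cycle *tracked* if $\|x_t-\bar x_t\|\le\zeta$ for all $t_0\le t\le t_1$. From (1),
$$u_t-\bar u_t=B^+\big((x_{t+1}-\bar x_{t+1})-A(x_t-\bar x_t)\big).$$
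So in a tracked cycle, $\|u_t-\bar u_t\|\le\kappa\zeta$ for $t_0\le t<t_1$. The blocks of $Z$ with index above $m$ have entries at most $\kappa\zeta/\delta$. Together with (10), this shows that the actions $u_{t_0},\dots,u_{t_1-1}$ determine $Z$ to accuracy $5\kappa\zeta/\delta$. They therefore identify $Z$ within $\mathcal P$.

*Counting.* Condition on all the controller's coins. The disturbances during $t_0,\dots,t_1$ are fixed, so the actions above are a function of $s_{t_0}$, $x_{t_0}$ and at most $d_xn$ signs. For each $x$ there is thus a list $\mathcal L(x)\subseteq\mathcal P$, of size at most $2^{S+d_xn}$, such that tracking implies $Z\in\mathcal L(x_{t_0})$. Tracking also implies $\|x_{t_0}\|\le2/\delta$, because $\|\bar x_{t_0}\|\le1/\delta$.

The action $u_{t_0-1}$ is chosen before $\nu$ is revealed. Given $Z$, the state $x_{t_0}$ therefore has density at most $1/V_\zeta$, where $V_\zeta$ is the volume of the ball of radius $\zeta$. We obtain
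$$\Pr(\text{tracked})\le\frac1{|\mathcal P|V_\zeta}\int_{\|x\|\le2/\delta}|\mathcal L(x)|\,dx\le\Big(\frac2{\delta\zeta}\Big)^{d_x}\frac{2^{S+d_xn}}{|\mathcal P|}\le\frac12.$$
Each cycle that is not tracked contributes at least $\zeta/\sqrt{d_x}$ to (9). ∎

**Proof of Theorem 2.** For the upper bound, apply Theorem 1 with $h=\epsilon/\Lambda^4$. The regret is at most $C(\Lambda^4/\epsilon+\epsilon L/\Lambda)\le\epsilon L$. By Lemma 1, the storage is $H(\epsilon)+\mathcal O(\Lambda\log\Lambda)$.

For the lower bound, take $T=\lfloor L\rfloor$ and $\zeta=\epsilon\Lambda^2$, and let $\mathcal P$ be a maximal set with the separation required in Lemma 3. Maximality and Lemma 1 give
$$\log|\mathcal P|\ge H(10\kappa\zeta/\delta)\ge H(\epsilon)-\mathcal O(\Lambda\log\Lambda).$$
Here $n=\mathcal O(\Lambda)$. If $S\le H(\epsilon)-C\Lambda\log\Lambda$ with $C$ large enough, Lemma 3 gives $\mathbb E\mathcal R_T\ge c\epsilon\Lambda L>\epsilon L$. ∎

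Lemma 3 also gives a bound that is uniform in the stability margin.

**Corollary 1.** *There are absolute constants $c,\delta_0>0$ with the following property. Let $A=0$, $B=I_2$, $\mathcal K=\mathcal K_\delta$, $\delta\le\delta_0$ and $T\ge\delta^{-50}$. Any controller that guarantees $\mathbb E\mathcal R_T\le T^{3/4}$ stores at least $c\,\delta^{-1}\log^2T$ bits.*

*Proof.* All constants in this proof are absolute. Set $\zeta=T^{-1/5}$ and $p=\lfloor\log(1/\zeta)/(2\gamma)\rfloor=\Theta(\delta^{-1}\log T)$. Let $K$ be $\rho$ times the rotation by a random angle $\phi$ with density
$$\frac1{2\pi}\Big(1+\sum_{k=1}^p\alpha_k\cos k\phi\Big),\qquad|\alpha_k|\le1/p. \tag{11}$$
The mixture has $M^{[k]}=\frac12\alpha_k\rho^kI_2$ for $k\le p$. The diagonal entries of these $p$ blocks therefore range independently over intervals of length at least $\sqrt\zeta/p$.

For small $\delta_0$, each interval contains at least $T^{1/20}$ points spaced $21\zeta/\delta$ apart. Since $\kappa=2$, these points with $v=0$ give an admissible $\mathcal P$ with $\log|\mathcal P|\ge\frac p{20}\log T$. The terms subtracted in Lemma 3 are $\mathcal O(\delta^{-1}\log T)$. Its regret bound is $\Omega(\delta T^{4/5}/\log T)$, which exceeds $T^{3/4}$. ∎

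Taking $T$ polynomial in $1/\delta$ shows that $\operatorname{polylog}(T/\delta)$ bits cannot give regret $\operatorname{poly}(1/\delta)\,\tilde{\mathcal O}(\sqrt T)$. For controllers that do not read $x_t$, the proof also works with $\nu=0$. The disturbances are then a fixed known sequence, so the bound applies to the learned parameters alone. With polylogarithmic word length, the parameter compression of Brahmbhatt et al. (2025) therefore cannot extend to closed loops with complex spectrum.

## 6. The Number of Bits

It remains to evaluate $H$, and with it $S^\star$.

**Theorem 3.** *As $\epsilon\to0$:*

*(a) In all cases,*
$$H(\epsilon)\le\Big(d_ud_x+\frac{d_ud_x}{d_u+d_x}\Big)\frac{\Lambda^2}{2\gamma}+\mathcal O(\Lambda\log\Lambda).$$

*(b) If $\mathcal K$ contains a neighborhood of $0$, then $H(\epsilon)\ge c\Lambda^2$.*

*(c) If $d_u=d_x=d\ge3$ and $\mathcal K=\mathcal K_\delta$, then*
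$$H(\epsilon)=\Big(d^2+\frac d2\Big)\frac{\Lambda^2}{2\gamma}+\mathcal O(\Lambda\log\Lambda).$$

*(d) If $A=0$, $B=1$ and $\mathcal K=[-\rho,\rho]$, then*
$$H(\epsilon)=\Big(\frac32+o(1)\Big)\frac{\Lambda^2}{2\gamma_1},$$
*where $\gamma_1$ is such that the unit disc slit along $[-\rho,\rho]$ is conformally equivalent to the annulus $\{2^{-\gamma_1}<|z|<1\}$.*

**Discussion.** Part (b) applies to $\mathcal K_\delta$ whenever $\|A\|_{\rm op}<\rho$. In (c), the term $d^2$ pays for the mixture and the term $d/2$ pays for the backlog. Storing each past disturbance $w_{t-j}$ to the natural accuracy $\epsilon\rho^{-j}$ would contribute $d$ instead, which is strictly suboptimal.

As $\delta\to0$, we have $1/\gamma=\Theta(1/\delta)$, whereas $1/\gamma_1=\Theta(\log(1/\delta))$. The larger rate in (c) comes from closed loops that rotate the state.

**Proof of Theorem 3.** *(a)* Let $m=\lceil\Lambda/\gamma\rceil$. Split the range of each entry of $M^{[1]},\dots,M^{[m]}$ into intervals of length $\epsilon$. By (4), the logarithm of the number of cells is at most
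$$d_ud_x\sum_{j=1}^m\log\Big(1+\frac{2\kappa\rho^{j-1}}\epsilon\Big)=d_ud_x\frac{\Lambda^2}{2\gamma}+\mathcal O(\Lambda).$$

Choose one mixture $\hat M$ from each cell that meets $\mathcal C$, and let $\hat\Gamma=[\hat M^{[i+j-1]}]_{i,j\le m}$. Every mixture $M$ in that cell satisfies $|M-\hat M|_\infty\le C\epsilon$. Its backlog $\Gamma_Mv$ is within $Cm\epsilon$ of $\hat\Gamma(v_1,\dots,v_m)$.

By (4), we can write $\hat\Gamma=DED'$, where $D=\operatorname{diag}(\rho^{i-1}I_{d_u})$, $D'=\operatorname{diag}(\rho^{j-1}I_{d_x})$ and $|E|_\infty\le\kappa$. The $i$-th diagonal entries of $D$ and $D'$ are at most $\rho^{i/d_u-1}$ and $\rho^{i/d_x-1}$. By auxiliary Lemma 4, the backlogs of a cell can be described to accuracy $\mathcal O(\Lambda\epsilon)$ with
$$\max_{k\ge0}\Big(k\Lambda-\frac{\gamma k^2}2\Big(\frac1{d_u}+\frac1{d_x}\Big)\Big)+\mathcal O(\Lambda\log\Lambda)\le\frac{d_ud_x}{d_u+d_x}\cdot\frac{\Lambda^2}{2\gamma}+\mathcal O(\Lambda\log\Lambda)$$
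bits. Lemma 1 reduces the radius to $\epsilon$.

*(b)* Take the gains $K_\phi$, the vector $q$ and the matrix $F$ from auxiliary Lemma 5, and mix the gains with the density (11). The vector $(e_1^\top M^{[j]}q)_{j\le p}$ equals a constant plus $F^\top\alpha$. As $\alpha$ varies, it fills a set of volume $(2/p)^p|\det F|\ge2^{-Cp^2}$. One $|\cdot|_\infty$-ball of radius $\epsilon$ accounts for volume at most $(C\epsilon)^p$. Hence $H(\epsilon)\ge p\Lambda-Cp^2$, and we take $p=\lfloor\Lambda/(2C)\rfloor$.

*(c)* The upper bound is (a). For the lower bound, let $r=\lfloor\Lambda/(2\gamma)\rfloor$ and $p=2r$. By auxiliary Lemma 6, there is $a=c/p^2$ such that
$$M^{[j]}=\rho^jE_j-\mathbf 1_{\{j=1\}}B^{-1}A,\qquad j\le p,$$
are the first blocks of a mixture whenever all $|E_j|_\infty\le2a$. Let $E_{r+1}-aI$ and all the other $E_j$ range over the matrices with entries at most $a/(2dr)$ in absolute value. The first $p$ blocks of $M$ then fill a box of volume
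$$\rho^{d^2p(p+1)/2}\,2^{-\mathcal O(p\log p)}.$$

For each such choice, $[E_{i+j}]_{i,j\le r}$ equals $a$ times a permutation matrix, plus a matrix of spectral norm at most $a/2$. Therefore
$$\big|\det[M^{[i+j]}]_{i,j\le r}\big|\ge\rho^{dr(r+1)}(a/2)^{dr}.$$
Let $v_1,\dots,v_r$ range over $[-d^{-1/2},d^{-1/2}]^d$, and set the later $v_j$ to zero. The matrix $[M^{[i+j]}]_{i,j\le r}$ maps this history to blocks $2,\dots,r+1$ of the backlog.

By Fubini's theorem, the projection of $\mathcal Z$ onto these $d^2p+dr$ coordinates has volume at least $\rho^{d^2p(p+1)/2+dr(r+1)}2^{-\mathcal O(p\log p)}$. Dividing by $(2\epsilon)^{d^2p+dr}$ gives
$$H(\epsilon)\ge d^2\Big(p\Lambda-\frac{\gamma p^2}2\Big)+d\,(r\Lambda-\gamma r^2)-\mathcal O(\Lambda\log\Lambda)=\Big(d^2+\frac d2\Big)\frac{\Lambda^2}{2\gamma}-\mathcal O(\Lambda\log\Lambda).$$

Part (d) is proved in Appendix A. ∎

Controllers are often described with exact real-valued registers, to which bit counts do not apply. The next result covers that model and is proved in Appendix B.

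**Theorem 4.** *Suppose $\mathcal K$ contains a neighborhood of $0$. Consider a deterministic controller (3) with $s_t\in\mathbb R^n$, whose maps are continuous in $(s_t,x_t,w_t)$ when the cost is zero. For every $T\ge C(n+1)$, some fixed sequence of disturbances and linear costs gives*
$$\mathcal R_T\ge2^{-C(n+1)}\,T.$$

In particular, such a controller with $\mathcal O(p)$ registers needs $p=\Omega(\log T)$ to achieve regret $T^{1-\Omega(1)}$. This proves the necessity asserted by Mhaisen and Iosifidis (2023), and it holds beyond the DAC form.

## 7. Numerical Examples & Conclusion

The table evaluates the coefficient of $\log^2(1/\epsilon)$ in $S^\star$. For the scalar row we use the classical formula for the Grötzsch ring,
$$\gamma_1=\frac{\pi}{2\ln2}\cdot\frac{\mathsf K(\sqrt{1-k^2})}{\mathsf K(k)},\qquad k=\frac{2\rho}{1+\rho^2},$$
where $\mathsf K$ is the complete elliptic integral of the first kind. The entries are asymptotic coefficients and omit lower-order terms.

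| System | $\delta=0.1$ | $\delta=0.01$ | $\delta=0.001$ |
|---|---|---|---|
| Scalar, Theorem 3(d) | 0.77 | 1.26 | 1.75 |
| Fully actuated, $d=3$ | 34.5 | 362 | 3637 |

In summary, competing with linear feedback takes as much storage as executing an arbitrary mixture of linear policies, and this amount is set by the target accuracy rather than the horizon.

Our results count storage between steps, and we do not claim that the projection and indexing in `Backlog-C` are computationally efficient. Its tuning uses a bound on the difficulty, and its regret is a factor $\log^{3/2}L$ above $\sqrt L$. For randomized controllers, our lower bound uses an adversary that reacts to past actions. Their storage requirement against oblivious adversaries remains open, as does a closed form for the leading constant when $d=2$ or the system is underactuated.

## 8. Auxiliary Lemmas

**Lemma 4.** *Let $E$ have $\mathcal O(\Lambda)$ rows and columns, with $|E|_\infty\le C$. Let $D$ and $D'$ be diagonal, with positive nonincreasing entries $\alpha_i$ and $\alpha_i'$. Then $\{DED'v:\|v\|\le C\Lambda\}$ can be covered by*
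$$2^{\mathcal O(\Lambda\log\Lambda)}\max_{k\ge0}\prod_{i\le k}\frac{\alpha_i\alpha_i'}\epsilon$$
*sets of Euclidean diameter $\mathcal O(\Lambda\epsilon)$.*

*Proof.* Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $DED'$. The set lies in a rotated box with sides $\mathcal O(\Lambda)\sigma_i$. Cut this box into cells of side at most $\epsilon$. The number of cells is at most
$$\prod_i\mathcal O(\Lambda)\max(1,\sigma_i/\epsilon)=2^{\mathcal O(\Lambda\log\Lambda)}\max_{k\ge0}\prod_{i\le k}(\sigma_i/\epsilon).$$
The product of the $k$ largest singular values is submultiplicative (Horn and Johnson, 1991, Sec. 3.3). Hence $\prod_{i\le k}\sigma_i\le\|E\|_{\rm op}^k\prod_{i\le k}\alpha_i\alpha_i'$. Since $\|E\|_{\rm op}=\mathcal O(\Lambda)$ and $k=\mathcal O(\Lambda)$, the claim follows. ∎

**Lemma 5.** *Suppose $\mathcal K$ contains a neighborhood of $0$. There are gains $K_\phi\in\mathcal K$, $\phi\in[0,2\pi]$, and a unit vector $q$ with the following property. Put $f_j(\phi)\doteq e_1^\top M^{[j]}(K_\phi)q$. For every $p\ge1$, the matrix*
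$$F_{kj}\doteq\frac1{2\pi}\int_0^{2\pi}f_j(\phi)\cos k\phi\,d\phi,\qquad1\le j,k\le p,$$
*satisfies $|F|_\infty\le\kappa$ and $|\det F|\ge2^{-Cp^2}$.*

*Proof.* Let $g=\|Be_1\|>0$ and $q=Be_1/g$. Set $K_\phi=\lambda\cos\phi\;e_1q^\top$, with $\lambda>0$ small enough that $K_\phi\in\mathcal K$. Then
$$f_j(\phi)=\lambda\cos\phi\;q^\top(A+g\lambda\cos\phi\;qq^\top)^{j-1}q$$
is a polynomial of degree $j$ in $\cos\phi$, with leading coefficient $g^{j-1}\lambda^j$. So $F$ is triangular, with $F_{jj}=g^{j-1}(\lambda/2)^j$. The bound on the entries follows from (4). ∎

**Lemma 6.** *Let $d_u=d_x=d\ge3$ and $\mathcal K=\mathcal K_\delta$. If $|E_j|_\infty\le c/p^2$ for all $j\le p$, then some $M\in\mathcal C$ satisfies $M^{[j]}=\rho^jE_j-\mathbf 1_{\{j=1\}}B^{-1}A$ for all $j\le p$.*

*Proof.* For orthonormal vectors $a,b$, let $P_{ab}=aa^\top+bb^\top$ and $J_{ab}=ab^\top-ba^\top$. The contractions $U_\phi=P_{ab}\cos\phi+J_{ab}\sin\phi$ satisfy $U_\phi^j=U_{j\phi}$.

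Fix $k\ge1$, and draw $\phi$ with density $(1\pm\cos k\phi)/(2\pi)$ or $(1\pm\sin k\phi)/(2\pi)$. Then $\mathbb EU_\phi^j=0$ for every $j\ge1$ other than $k$, while $\mathbb EU_\phi^k$ equals $\pm P_{ab}/2$ or $\pm J_{ab}/2$, respectively.

These matrices span $\mathbb R^{d\times d}$. Indeed, the $J_{ab}$ span the antisymmetric matrices, and any orthonormal triple $a,b,b'$ gives $2aa^\top=P_{ab}+P_{ab'}-P_{bb'}$. By mixing, we can therefore make the $k$-th moment equal any matrix in a fixed neighborhood of zero while all other moments vanish. Averaging over $k\le p$, we can prescribe the first $p$ moments of a random contraction $U$, provided their entries are at most $c/p$.

Now let $\Phi_j=\sum_{i=1}^jA^{j-i}B\rho^iE_i$. Since $|\rho^{-j}\Phi_j|_\infty\le Cp\max_i|E_i|_\infty$, we can choose $U$ with $\mathbb E(\rho U)^j=\Phi_j$ for $j\le p$. The random gain $K=B^{-1}(\rho U-A)$ belongs to $\mathcal K_\delta$. Its mixture satisfies $BM^{[1]}=\Phi_1-A$ and $BM^{[j]}=\Phi_j-A\Phi_{j-1}$ for $2\le j\le p$, which is the claim. ∎

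## Appendix

### A. Proof of Theorem 3(d)

*A basis adapted to the interval.* Let $a_0=0$. For $j\ge1$, define the Blaschke product
$$\pi_j(z)=\prod_{0\le i<j}\frac{z-a_i}{1-a_iz}.$$
Let $a_j$ maximize $|\pi_j|$ on $[-\rho,\rho]$, and set $\beta_j=|\pi_j(a_j)|$. Then $\beta_{j+1}\le\frac{2\rho}{1+\rho^2}\beta_j$, so the $\beta_j$ decay geometrically.

We use the classical fact that the hyperbolic Chebyshev constant and the hyperbolic transfinite diameter of $[-\rho,\rho]$ both equal $2^{-\gamma_1}$ (Tsuji, 1959). Specifically:

- every Blaschke product of degree $j$ has maximum modulus at least $2^{-\gamma_1j-o(j)}$ on the interval;
- any $k+1$ points of the interval satisfy $\prod_{i<j}\big|\frac{a_j-a_i}{1-a_ia_j}\big|\le2^{-\gamma_1k^2/2+o(k^2)}$.

For our points, the last product equals $\prod_{j\le k}\beta_j$. The two bounds therefore give
$$\sum_{j\le k}\log\beta_j=-\gamma_1k^2/2+o(k^2). \tag{12}$$

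The Takenaka–Malmquist functions
$$\varphi_j(z)=\frac{\sqrt{1-a_j^2}}{1-a_jz}\,\pi_j(z),\qquad j\ge1,$$
form an orthonormal basis of the functions in the Hardy space that vanish at zero. Completeness holds because $\sum_j(1-|a_j|)=\infty$. Their Taylor coefficients thus form an orthonormal basis of $\ell_2$, and we work in this basis.

The sequence $M(K)=(K^i)_{i\ge1}$ has coordinates $\varphi_j(K)$, which are bounded by $\beta_j/\delta$. With its first entry removed, the backlog of a mixture $\mu$ equals $\Gamma'v$, where $\Gamma'=\int M(K)M(K)^\top d\mu$. The entries of $\Gamma'$ in our basis are $\int\varphi_i\varphi_j\,d\mu=\mathcal O(\beta_i\beta_j)$.

*Upper bound.* At a cost of $\mathcal O(\Lambda\epsilon)$ in accuracy, we may truncate $v$ to its first $\mathcal O(\Lambda)$ entries and then keep only $\mathcal O(\Lambda)$ basis coordinates. Split the retained coordinates of $M$ into intervals of length $\epsilon$. This gives at most $2^{\mathcal O(\Lambda)}\max_k\prod_{j\le k}(\beta_j/\epsilon)$ cells.

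Choose one mixture in each cell that meets $\mathcal C$, and apply Lemma 4 to its $\Gamma'$ with $\alpha_j=\alpha_j'=\beta_j$. The other mixtures in the cell have backlogs within $\mathcal O(\Lambda^2\epsilon)$ of its backlogs. The first backlog entry takes $\mathcal O(\Lambda)$ further bits. By Lemma 1 and (12),
$$H(\epsilon)\le\max_k\sum_{j\le k}\log\frac{\beta_j}\epsilon+\max_k\sum_{j\le k}\log\frac{\beta_j^2}\epsilon+\mathcal O(\Lambda\log\Lambda)=\frac{\Lambda^2}{2\gamma_1}+\frac{\Lambda^2}{4\gamma_1}+o(\Lambda^2).$$

*Lower bound.* Let $r=\lfloor\Lambda/(2\gamma_1)\rfloor$ and $p=2r$. Give each $a_i$, $1\le i\le p$, a weight in $[\frac1{2p},\frac1p]$, and put the remaining mass at zero. The matrix $[\varphi_j(a_i)]$ is triangular, with $|\varphi_j(a_j)|\ge\beta_j$. So the first $p$ coordinates of $M$ fill a set of volume at least $(2p)^{-p}\prod_{j\le p}\beta_j$.

For each of these mixtures, the leading $r\times r$ block of $\Gamma'$ dominates $\frac1{2p}WW^\top$ in the semidefinite order, where $W=[\varphi_j(a_i)]_{j,i\le r}$. Its determinant is therefore at least $(2p)^{-r}\prod_{j\le r}\beta_j^2$. Let the first $r$ basis coordinates of $v$ range over $[-r^{-1/2},r^{-1/2}]$, and set the others to zero. These histories are admissible, since $\|v\|\le1$.

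By (4), the intersection of $\mathcal Z$ with a $|\cdot|_\infty$-ball of radius $\epsilon$ has Euclidean diameter $\mathcal O(\sqrt\Lambda\,\epsilon)$. Comparing volumes in these $p+r$ coordinates and using (12), we get
$$H(\epsilon)\ge\sum_{j\le p}\log\frac{\beta_j}\epsilon+\sum_{j\le r}\log\frac{\beta_j^2}\epsilon-\mathcal O(\Lambda\log\Lambda)=\frac{3\Lambda^2}{4\gamma_1}-o(\Lambda^2).\qquad∎$$

### B. Proof of Theorem 4

Let $N=n+d_x+1$, and apply Lemma 5 with $p=2N$. We have $\|F\|_{\rm op}\le2N\kappa$ and $|\det F|\ge2^{-CN^2}$, so the $N$-th largest singular value of $F$ is at least $2^{-CN}$. Hence there are an $N$-dimensional subspace $V\subset\mathbb R^{2N}$ and a number $\tau\ge2^{-CN}$ such that every unit vector $v\in V$ satisfies
$$\frac1{2\pi}\int_0^{2\pi}|f_v(\phi)|\,d\phi\ge|Fv|_\infty\ge\tau,\qquad\text{where }f_v\doteq\sum_jv_jf_j. \tag{13}$$

Choose $m=\mathcal O(N)$ with $m\ge2N$ and $\kappa\rho^m/\delta\le\tau/2$. Divide time into cycles of $m+1$ steps. In a cycle that ends at step $t$, set $w_{t-j}=v_jq$ for $1\le j\le2N$, where $v\in V$ is a unit vector. All other disturbances in the cycle are zero, and so are all costs except $c_t$.

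Given the memory and the state at the start of the cycle, the map $v\mapsto(s_t,x_t)\in\mathbb R^{N-1}$ is continuous. The Borsuk–Ulam theorem states that a continuous map from the unit sphere of $\mathbb R^N$ to $\mathbb R^{N-1}$ takes equal values at some antipodal pair. Choose such a pair $\pm v$. Both choices lead to the same action $u_t$.

Set $c_t(x,u)=\pm e_1^\top u$, with the sign chosen so that the controller's cost is nonnegative. Both $v$ and $-v$ then lead to the same $(s_{t+1},x_{t+1})$. We can thus construct vectors $v^{(1)},v^{(2)},\dots$ for all cycles first and choose their signs afterwards, without changing any cost that the controller pays.

By (13), some angle $\phi$ satisfies
$$\sum_k|f_{v^{(k)}}(\phi)|\ge\tau\Big\lfloor\frac T{m+1}\Big\rfloor.$$
Choose the sign of each $v^{(k)}$ so that the disturbances of cycle $k$ contribute $-|f_{v^{(k)}}(\phi)|$ to the cost of $K_\phi$ in that cycle. By (4), disturbances from earlier cycles add at most $\tau/2$ to this cost. Therefore
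$$\mathcal R_T\ge\frac\tau2\Big\lfloor\frac T{m+1}\Big\rfloor\ge2^{-C(n+1)}\,T.\qquad∎$$
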